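# Wald Inference for Misspecified Contextual Bandits Can Fail on an Open Set of Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wald intervals computed from bandit data are known to fail when arms are tied, but ties are exceptional. We show that under misspecification the failure need not be. We study clipped LinUCB after a uniformly randomized pilot, with three arms and four features, together with the inverse-probability-weighted estimator and sandwich standard error of Guo and Xu. For every propensity floor, we construct an open set of environments without ties. In each of them, the interval undercovers along a set of horizons of positive lower density. For small floors and short pilots, the coverage is arbitrarily close to zero. With floor $\varepsilon$, the smallest safe critical value is $(1+o(1))\sqrt{2\log\log(1/\varepsilon)}$, the same as for an adversarial policy. Undercoverage persists when the exploration radius grows with the horizon. The proof shows that the exploration bonus can create a fast limit cycle, whose phase makes LinUCB perform optional stopping against the true parameter.

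## 1 Introduction

Contextual bandit algorithms assign treatments using a working model fitted to earlier outcomes. The model is seldom correct, and the resulting data are often reused to estimate quantities that do not refer to it. Analysts therefore need confidence intervals that tolerate both adaptivity and misspecification.

Guo and Xu [1] provide such intervals through an inverse-probability-weighted Z-estimator (IPW-Z). Their guarantee requires the scaled inverse propensities to converge to a deterministic limit. They verify this for context-free policies and for sufficiently smooth contextual policies. They also give a numerical example in which clipped LinUCB settles at one of two limits.

It is natural to hope that their stability condition can be dropped for standard algorithms, outside a negligible set of environments. A random limit is not itself an obstacle, because studentization can remove a random limiting variance [2]. The familiar counterexamples place the arms at an exact tie [3, 4, 5]. Optimism is also known to stabilize sampling in several well-specified problems [6, 7].

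We show that **this improvement is impossible for clipped LinUCB with a pilot phase**. The Wald interval fails in every environment of an open set. The failure thus survives all small perturbations of the context probabilities and reward distributions. The weights are bounded, and the environment stays fixed as the horizon $T$ grows.

In our example, two ridge coefficients circle at the scale of the exploration bonus, with a period of order $\sqrt T$ rounds. The other two form a slow clock, which the noise in the target arm advances or delays, also by order $\sqrt T$ rounds. When the clock reaches a preset value, the phase of the cycle determines the future propensity of the target arm. The algorithm's choice is therefore sensitive to the estimation error, although it does not know the true parameter.

### 1.1 Our Contributions

- **Failure on an open set.** LinUCB can reproduce, to any accuracy, the Wald statistic of any one-sided repeated-look rule centered at the true mean (Theorem 3.1). This gives undercoverage for every floor, pilot fraction and confidence level (Corollary 3.2).
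- **A sharp lower bound.** Coverage can be arbitrarily small. The critical value needed for LinUCB matches, including its leading constant, the value sufficient for all policies with the same floor (Theorem 3.3).
- **Growing exploration radii.** Undercoverage at infinitely many horizons persists for radii such as $\sqrt{\log T}$ or any positive power of $\log T$.
- **Technical contributions.** We track the phase of a discontinuous stochastic recursion through order $\sqrt T$ cycles, with a total error that is a small fraction of one cycle.

### 1.2 Related work

Inference through stability goes back to Lai and Wei [8]. The closest negative results are those of Deshpande et al. [3], Zhang et al. [4] and Hadad et al. [5], who exhibit non-normality at ties. For batched bandits, [4] also proves normality of least squares away from ties. More recent work establishes instability of minimax-optimal algorithms and worst-case tradeoffs with regret [9, 10]. Fan et al. [11] obtain nonstandard Wald limits when the instance and the target vary with the horizon. We know of no earlier proof of Wald failure on an open set of fixed environments for a standard bandit algorithm with propensities bounded below.

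Slow cycles under misspecification appear in [12, 13]. Our cycles are fast, with a period that is a vanishing fraction of the elapsed time. Variance-stabilized estimators [2, 5] modify the statistic and are not subject to our lower bound.

Several ingredients are classical: error inflation by repeated testing [14], the Darling–Erdős theorem [15], sliding motion in discontinuous systems [16], and the global error expansion of one-step numerical schemes [17]. The dependence on the horizon resembles the unlucky sample sizes of the binomial Wald interval [18], although here the coverage deficit does not vanish.

**Section layout.** Section 2 gives the setup, Section 3 the main results, and Section 4 the construction. Proofs are in the appendices.

## 2 Problem Setup

Let $\mathcal X$ be a finite context set, let the arms be $\{1,2,3\}$, and let $\phi(x,a)\in\mathbb R^4$ be a feature map. The vectors $(X_t,Y_t(1),Y_t(2),Y_t(3))$ are i.i.d. from an *environment* $P$. The agent sees $X_t$, draws $A_t\sim\pi_t(\cdot\mid X_t)$ using fresh randomization, and observes $Y_t=Y_t(A_t)$. Write $y(x,a)=\mathbb E[Y(a)\mid X=x]$.

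Let $\mathcal P_R$ be the set of environments with rewards in $[-R,R]$, equipped with the weak topology. Call $P$ *tie-free* if every context has positive probability and, in every context, the three arms have distinct means and positive variances. Tie-free environments form an open dense subset of $\mathcal P_R$.

**The behavior policy.** Fix a pilot fraction $\kappa\in(0,1)$, a floor $\varepsilon\in(0,1/3)$, a penalty $\lambda>0$ and a radius $\alpha_T>0$. The first $n_0=\lfloor\kappa T\rfloor$ actions are uniform. Afterwards the agent uses the LinUCB index [19, 20]
$$
I_t(\phi)=\phi^\top\hat\beta_t+\alpha_T\sqrt{\phi^\top\Lambda_t^{-1}\phi},\qquad \hat\beta_t=\Lambda_t^{-1}b_t,
$$
where, with $\phi_i=\phi(X_i,A_i)$,
$$
\Lambda_t=\lambda I+\sum_{i\le t}\phi_i\phi_i^\top,\qquad b_t=\sum_{i\le t}\phi_iY_i .
$$
In round $t+1$, the arm with the largest index is the *leader* and has probability $1-2\varepsilon$. Each other arm has probability $\varepsilon$. Equal indices are resolved by any fixed rule.

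### 2.1 Inference Target

The target is the arm mean $\theta^*=\mathbb E Y(3)$, whose score is $y-\theta$. Put $w_t=1\{A_t=3\}/\pi_t(3\mid X_t)$. The IPW-Z estimator of [1] and its sandwich-studentized error are
$$
\hat\theta=\frac{\sum_t w_tY_t}{\sum_t w_t},\qquad
Z_T=\frac{\sum_t w_t(Y_t-\theta^*)}{\{\sum_t w_t^2(Y_t-\hat\theta)^2\}^{1/2}} .
$$
The Wald interval with critical value $z$ covers $\theta^*$ exactly when $|Z_T|\le z$.

### 2.2 Challenge

Without misspecification, this design causes no difficulty away from ties.

**Proposition 2.1.** *If $P\in\mathcal P_R$ is tie-free, $y(x,a)=\phi(x,a)^\top\beta$ for some $\beta$, and $\alpha_T=o(\sqrt T)$, then $Z_T\Rightarrow N(0,1)$.*

To break the interval, we make the allocation respond at first order to fluctuations of size $T^{-1/2}$. A fixed decision boundary does this only for environments on that boundary. Our construction instead has a family of closely spaced boundaries that move with $T$.

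## 3 Lower Bounds for Wald Inference

**A repeated-look experiment.** Fix look times $\kappa<\tau_1<\dots<\tau_m<\tau_{m+1}=1$ and boundaries $c_1,\dots,c_m\in\mathbb R$. For $j\le m+1$, let $\pi^{(j)}$ equal $1/3$ on $[0,\kappa]$, $\varepsilon$ on $(\kappa,\tau_j]$, and $1-2\varepsilon$ on $(\tau_j,1]$. For a standard Brownian motion $B$, define
$$
W(\tau)=\int_0^\tau\sqrt{\pi^{(m+1)}}\,dB,\qquad
V_j=\int_0^1\frac{d\tau}{\pi^{(j)}},\qquad
Z^{(j)}=V_j^{-1/2}\int_0^1\frac{dB}{\sqrt{\pi^{(j)}}}.
$$
Let $J^*$ be the first $j\le m$ with $W(\tau_j)>c_j$, or $m+1$ if there is none. Set $Z^*=Z^{(J^*)}$.

This describes an experimenter who knows the true mean and monitors the centered reward sum. Once that sum is large, the experimenter raises the propensity. Later observations then add little variance, so the large error is preserved.

Call a radius sequence *$\alpha$-regular* if $\alpha\le\alpha_T\le T^{1/5}$ for large $T$ and $\alpha_{T+1}/\alpha_T=1+o(T^{-1/2})$.

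**Theorem 3.1.** *Fix $\varepsilon,\kappa,\lambda$, the looks and boundaries, and $\alpha,\eta>0$. There exist a feature map on $m+7$ contexts, $R>0$, and a nonempty open set $\mathcal U\subset\mathcal P_R$ of tie-free environments with the following properties for every $P\in\mathcal U$.*

*(i) If $\alpha_T\equiv\alpha$, then*
$$
\sup_z\big|\mathbb P(Z_T\le z)-\mathbb P(Z^*\le z)\big|\le\eta \tag{1}
$$
*for a set of horizons $T$ of positive lower density.*

*(ii) If $m=1$, then for every $\alpha$-regular radius sequence, (1) holds for infinitely many $T$.*

One look is enough to invalidate the interval. Let $\Phi$ be the standard normal distribution function.

**Corollary 3.2.** *For every $\varepsilon,\kappa,\lambda,\alpha$ and $z>0$, there exist $c>0$, a feature map, and a nonempty open set of tie-free environments on which*
$$
\liminf_{T\to\infty}\mathbb P(|Z_T|\le z)\le 2\Phi(z)-1-c
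$$
*for every $\alpha$-regular radius sequence. For $\alpha_T\equiv\alpha$, the deficit is at least $c$ on a set of horizons of positive lower density.*

### 3.1 The Sharp Critical Value

With many looks, LinUCB is to leading order as harmful as any adaptive policy. Put $z_\varepsilon=\sqrt{2\log\log(1/\varepsilon)}$.

**Theorem 3.3.** *For every $\eta\in(0,1)$, the following hold for all sufficiently small $\varepsilon$.*

*(i) For every $\kappa\le\varepsilon^2$, every $\lambda$ and every constant radius, there exist a feature map and a nonempty open set of tie-free environments, in each of which*
$$
\mathbb P\big(|Z_T|\le(1-\eta)z_\varepsilon\big)\le\eta
$$
*for a set of horizons of positive lower density.*

*(ii) For every policy with $\pi_t(3\mid x)\ge\varepsilon$, possibly depending on $T$, and every bounded environment with $\operatorname{Var}Y(3)>0$,*
$$
\liminf_{T\to\infty}\mathbb P\big(|Z_T|\le(1+\eta)z_\varepsilon\big)\ge1-\eta .
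$$

Part (ii) is a standard consequence of martingale limit theory and is included to show sharpness. Part (i) implies that a nominal 95% interval can have arbitrarily small coverage.

**Remark 1.** The features are fixed, and openness refers to the joint law of contexts and rewards. The bad horizons depend on $P$. The environments are engineered, and we make no claim about the size of $\mathcal U$ or of the first bad horizon. We use LinUCB with a shared coefficient vector, whereas the numerical example in [1] fits each arm separately. The pilot may be an arbitrarily small fraction of $T$, but the proof uses it to fix the initial phase. The case without a pilot remains open.

## 4 An Open Set of Unstable Environments

### 4.1 The base environment

Put $\gamma=9/5$ and $\Delta=(\tau_1-\kappa)/4$. The construction uses parameters $L\ge50$, $\delta>0$, $\sigma>0$ and $s=(s_1,\dots,s_m)$ near $(\tau_1,\dots,\tau_m)$. Let
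$$
\ell_j=(e_4-s_je_3)\big/\sqrt{1+s_j^2}.
$$
Contexts $5,\dots,m+7$ have probability $\delta$ each. Contexts $1,\dots,4$ share the remaining probability equally.

| Context | Features of arms 1, 2, 3 | Means multiplied by $\delta(1-3\varepsilon)$ |
|---|---|---|
| $i=1,3,4$ | $0,\ e_i,\ 2e_i$ | see below |
| $2$ | $0,\ -e_2,\ -2e_2$ | see below |
| $5$ | $e_1,\ \gamma e_2,\ -e_3$ | $5,\ -4/\gamma^2,\ 0$ |
| $6$ | $e_1,\ -\gamma e_2,\ -e_3$ | $-5,\ 5/\gamma^2,\ 0$ |
| $7$ | $-e_1,\ -2e_1,\ -e_3$ | $5,\ 0,\ 0$ |
| $7+j$ | $e_1,\ \gamma\ell_j,\ -\gamma\ell_j$ | $L,\ 0,\ 0$ |

The *drift* of a process is its conditional mean increment. In contexts $1,\dots,4$, give arm 1 mean zero and choose the other eight means so that:

- during the pilot, $b_t$ has drift $\kappa^{-1}(\Delta,-4\Delta/\gamma,20,20\kappa)$;
- afterwards, $b_t$ has drift $(4,2/\gamma,0,20)$ when arm 3 leads in contexts $1,\dots,4$, arm 1 leads in context 5, and arm 2 leads elsewhere.

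For each coordinate, these are two linear equations in two unknowns. Their matrix is proportional to $\begin{pmatrix}1/3&2/3\\ \varepsilon&2(1-2\varepsilon)\end{pmatrix}$, which is invertible.

All rewards equal their means, except that $Y(3)=\pm\sigma$ with equal probabilities in context 7. Call this environment $P_0$, and take $R$ larger than all its absolute rewards. The set $\mathcal U$ will be the tie-free part of a small neighborhood of $P_0$. For $P\in\mathcal U$, put
$$
\xi_t=1\{X_t=7\}\{Y_t(3)-y(7,3)\},\qquad \nu^2=\mathbb E\xi_t^2 .
$$
At $P_0$, $\nu^2=\delta\sigma^2$.

**Conventions.** Parameters are chosen in the order $L,\delta,s,\sigma,R,\alpha_0,\mathcal U$, where $\alpha_0$ is sufficiently large. We write $\alpha=\alpha_T\in[\alpha_0,T^{1/5}]$ and $h=\alpha/\sqrt T$.

Constants $C$ do not depend on $\sigma,R,\alpha,T$ or $P\in\mathcal U$. Constants $C_\sigma$ may also depend on $\sigma$ and $R$. A variable is $O_*(a_T)$ if, for each $\eta>0$, there is such a $C$ for which its absolute value exceeds $Ca_T$ with upper limiting probability at most $\eta$. The symbol $\approx$ allows an error that is an arbitrarily small fraction of the relevant scale when $\delta$ and $\mathcal U$ are small and $T$ is large.

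**The free process.** We first analyze a process with restricted leaders. Arm 3 leads in contexts $1,\dots,4$. The higher-index arm among 1 and 2 leads in contexts $5,6,7$, and the higher-index arm among 2 and 3 leads in contexts $7+j$.

The free and actual processes use the same contexts, potential outcomes and uniform randomizers $U_t$. In both, $A_t=3$ exactly when $U_t\le\pi_t(3\mid X_t)$.

### 4.2 A fast oscillator

The Gram matrix is block diagonal, with scalar blocks $\Lambda_1,\Lambda_2$ and a $2\times2$ block. Suppressing time subscripts, write $b=(b_1,\dots,b_4)$ and set
$$
u=b_1+\alpha\sqrt{\Lambda_1}-\frac{\gamma\alpha\Lambda_1}{\sqrt{\Lambda_2}},\qquad
v=\frac{\gamma\Lambda_1}{\Lambda_2}b_2,\qquad
r=2\alpha\sqrt{\Lambda_1}-\frac{\gamma\alpha\Lambda_1}{\sqrt{\Lambda_2}} .
$$
In contexts $5,6,7$, the index of arm 1 minus that of arm 2, multiplied by $\Lambda_1$, equals $u-v$, $u+v$ and $u-r$, respectively. We call the resulting triple of leaders the *mode*.

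In the free process $\Lambda_1\approx\Lambda_2$, so $r\approx\alpha\sqrt{\Lambda_1}/5$. The chosen means give the following approximate drifts (Appendix A.1).

| Sector | Region | Drift of $(u,v)$ |
|---|---|---|
| 1 | $u>v,\ u>-v$ | $(-1,7)$ |
| 2 | $u<v,\ u>-v$ | $(-6,3)$ |
| 3 | $u<v,\ u<-v$ | $(-1,-2)$ |
| 4 | $u>v,\ u<-v$ | $(4,2)$ |

Beyond the *wall* $u=r$, the vector $(-5,0)$ is added. With $r=4$, this field has the closed orbit
$$
(4,-4)\to(3,3)\to(-9,9)\to(-27,-27)\to(4,-11.5)\to(4,-4). \tag{2}
$$
The last segment slides along the wall. For general $r$, the period is $65r/8$.

Divide the free process into successive *legs*. Legs 1, 2, 3 and 4 end when, respectively, $u\le v$, $u+v\le0$, $u\ge v$ and $v\ge-r$ first hold. Begin with a leg 4 at time $n_0$. Let $t_0<t_1<\cdots$ be the end times of the legs 4, and let $\psi_k$ be the value of $(t,\Lambda_1,\Lambda_2)/T$ at $t_k$.

**Lemma 4.1.** *With probability tending to one, $t_0\approx(\kappa+2\Delta)T$, and afterwards $4(u,v)/r$ follows (2) up to an arbitrarily small error. Moreover, there are smooth curves $\bar\psi,\tilde\psi$ such that*
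$$
\max_{k:\,t_k\le T}\big|\psi_k-\bar\psi(kh)-h\tilde\psi(kh)\big|=O_*(T^{-1/2}).
$$
*The curves depend continuously on $P$, through its context probabilities and means only, and do not depend on $s,\alpha,T$. The first coordinate $\vartheta$ of $\bar\psi$ satisfies $1/C\le\vartheta'\le C$ and $\vartheta(0)\approx\kappa+2\Delta$.*

### 4.3 A slow clock and the looks

Define
$$
g_j=\gamma\Lambda_1\ell_j^\top\hat\beta,\qquad
\tilde u_j=b_1+\alpha\sqrt{\Lambda_1}-\gamma\alpha\Lambda_1\sqrt{\ell_j^\top\Lambda^{-1}\ell_j},\qquad
f_j=\tilde u_j-|g_j| .
$$
In context $7+j$, the index of arm 1 exceeds the larger of the other two by $f_j/\Lambda_1$.

In the free process, let $T_j$ be the first $t\ge n_0$ with $g_j\ge0$, and put
$$
D_j=\tilde u_j(T_j),\qquad N(\tau)=\sum_{t\le\tau T}1\{A_t=3\}\xi_t .
$$
The summands of $N$ are independent, because the free propensity of arm 3 in context 7 is $\pi^{(m+1)}(t/T)$.

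**Lemma 4.2.** *There are constants $q_j>0$, independent of $\sigma,\alpha$ and $P$, and numbers $\bar\tau_j\approx s_j$ such that*
$$
T_j=T\bar\tau_j-q_jN(\bar\tau_j)+O_*(\sqrt T).
$$
*Each $\bar\tau_j$ is a continuous function of $s$, the context probabilities and the means.*

Put $\omega_j=\vartheta^{-1}(\bar\tau_j)>0$. About $\omega_j/h$ cycles are completed before $T_j$.

**Lemma 4.3.** *For each $P\in\mathcal U$ there are constants $\chi_j,\chi_j'$ and $q_j'\ge5$, independent of $\alpha$ and $T$, with the following property. Along horizons satisfying*
$$
\operatorname{dist}\Big(\frac{\omega_j\sqrt T}{\alpha}-\chi_j-\frac{\chi_j'}{\alpha},\ \mathbb Z\Big)\le\frac1\alpha,\qquad j=1,\dots,m, \tag{3}
$$
*there are random times $t_j^\circ$ such that*
$$
t_j^\circ-T_j=q_j\{N(\bar\tau_j)-c_j\nu\sqrt T\}+O_*(\sqrt T),
$$
*and $\tilde u_j(t)=q_j'(t_j^\circ-t)+o_p(\sqrt T)$ uniformly for $|t-t_j^\circ|\le\alpha\sqrt T/C$.*

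At these horizons, the sign of $D_j$ records whether the noise has crossed its boundary. The last lemma shows that the actual algorithm acts on this sign.

**Lemma 4.4.** *Outside an event of vanishing probability, the following holds whenever $\min_j|D_j|\ge\sqrt T$. If all $D_j$ are negative, the actual policy has $\pi_t(3\mid7)=\varepsilon$ for all $t>n_0$. Otherwise, for the first $J$ with $D_J>0$,*
$$
\pi_t(3\mid 7)=\begin{cases}\varepsilon,& n_0<t\le T_J-o(T),\\ 1-2\varepsilon,& t> T_J+22T/(L-12).\end{cases}
$$

## Appendix A. Additional Technical Details

### A.1 Concentration and drifts

After the pilot, $\Lambda_t\succeq (T/C)I$ except with exponentially small probability. On this event, the increments of $u,v,r,\tilde u_j,g_j$ are bounded by $C_\sigma$ and equal their first-order Taylor terms up to $O(1/T)$. The increments of $r$ are $O(h)$.

Let $\mathcal E$ be the event that, in both processes, the martingale parts $M$ of $b$ and $\Lambda$, and those of $u,v,\tilde u_j,g_j$ after the pilot, satisfy
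$$
|M_t-M_{t'}|\le\sqrt{t-t'}\,\log T\qquad\text{for all }t'<t\le T.
$$
By Azuma's inequality and a union bound, $\mathbb P(\mathcal E^c)$ decays faster than any power of $T$. On $\mathcal E$, a fixed linear combination of these processes with drift at least $c$ on $[t',t]$ increases by at least
$$
c'(t-t')-O(\log^2T)\qquad\text{for any fixed }c'<c. \tag{4}
$$

Put $G(\tau)=\{5\kappa/3+(4-7\varepsilon)(\tau-\kappa)\}/4$. Contexts $5,\dots,m+7$ contribute only $O(\delta)$ to the drift of $\Lambda$. Hence, on $\mathcal E$ and for $t\ge n_0$, the free process satisfies
$$
\Lambda_t/T=G(t/T)I+O(\delta),\qquad (b_3,b_4)/T\approx20(1,t/T), \tag{5}
$$
and $\Lambda$ has drift $G'I+O(\delta)$. Also, $|b|/T$ is bounded independently of $\delta$.

It follows that $\Lambda_1\Lambda^{-1}=I+O(\delta)$, with drift $O(\delta/T)$. The drift of $(u,v)$ is therefore approximately that of $(b_1,\gamma b_2)$, which gives the table in Section 4.2. Similarly,
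$$
\tilde u_j-u=O(\delta)r,\qquad \text{drift of }g_j\approx\frac{36}{\sqrt{1+s_j^2}},\qquad\text{so this drift lies in }[24,37]. \tag{6}
$$

### A.2 Classical results

*Darling–Erdős* [15]. As $H\to\infty$, both $\sup_{1\le\tau\le H}B(\tau)/\sqrt\tau$ and $\sup_{1\le\tau\le H}|B(\tau)|/\sqrt\tau$, divided by $\sqrt{2\log\log H}$, converge to one in probability.

*Martingale invariance principle* [21]. Consider a martingale difference array whose increments are bounded by constants tending to zero and whose conditional variances have infinite sum in each row. Its partial sums, indexed by accumulated conditional variance, converge weakly to standard Brownian motion.

*Kronecker's theorem.* If $\omega_1,\dots,\omega_m$ are rationally independent, then $\{x\omega:x\ge0\}$ is dense in $\mathbb R^m/\mathbb Z^m$.

## Appendix B. Proofs of Main Theorems

### B.1 Proof of Proposition 2.1

After the pilot, $\Lambda_t$ is at least a constant times $T$ on the span of the features, with probability tending to one. Doob's inequality gives $\max_t|\sum_{i\le t}\phi_i(Y_i-\phi_i^\top\beta)|=O_p(\sqrt T)$. Thus every index converges in probability to its mean reward, uniformly over $t\ge n_0$.

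With probability tending to one, the data coincide with those of the nonadaptive design in which the best arm leads after the pilot. The Lindeberg theorem and the law of large numbers apply to that design. ∎

### B.2 Proof of Theorem 3.1

Multiplying the rewards and the radius by the same positive constant changes neither the actions nor $Z_T$. It therefore suffices to prove the theorem with $\alpha$ replaced by an $\alpha_0$ of our choice. Let $\eta'>0$ be small, and choose $L\ge50$ with $22/(L-12)\le\eta'$.

*Step 1: independent frequencies.* At $P_0$, the map $s\mapsto\bar\tau(s)$ is continuous and, for small $\delta$, uniformly close to the identity on a fixed cube around $\tau=(\tau_1,\dots,\tau_m)$. For each $\tau'$ near $\tau$, Brouwer's theorem applied to $s\mapsto\tau'+s-\bar\tau(s)$ gives an $s$ with $\bar\tau(s)=\tau'$.

The function $\vartheta$ is strictly increasing and does not depend on $s$. We can thus choose $s$ so that $\bar\tau$ is as close to $\tau$ as desired and $\omega_1,\dots,\omega_m$ are rationally independent. This choice does not depend on $\sigma$.

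*Step 2: horizons satisfying (3).* First let $\alpha_T\equiv\alpha_0$. By Kronecker's theorem, there is an $H$ such that $\{x\omega(P_0):0\le x\le H\}$ comes within $1/(3\alpha_0)$ of every point of the torus, in the maximum norm. If $\mathcal U$ is small, the same holds for every $\omega(P)$ with distance $1/(2\alpha_0)$. By translation, it holds on every interval of length $H$.

Consequently, each interval of length $H$ contains the center of an interval of fixed positive length on which $x=\sqrt T/\alpha_0$ satisfies (3). The corresponding integers $T$ have positive lower density.

Now let $m=1$ and let $\alpha_T$ be $\alpha_0$-regular. The expression inside the distance in (3) tends to infinity in steps of size $o(1/\alpha_T)$. Hence (3) holds infinitely often.

From now on, $T\to\infty$ along horizons satisfying (3).

*Step 3: the stopping rule.* The variable $N(\tau_j)/(\nu\sqrt T)$ converges to the nondegenerate normal variable $W(\tau_j)$. Also, $N(\bar\tau_j)-N(\tau_j)$ has variance at most $\nu^2(T|\bar\tau_j-\tau_j|+1)$.

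Take $\bar\tau$ sufficiently close to $\tau$. Then take $\sigma$ so large that the $O_*(\sqrt T)$ errors are negligible relative to $\nu\sqrt T$. Finally take $\alpha_0$ so large that $|t_j^\circ-T_j|\le\alpha\sqrt T/C$ with high probability. By Lemma 4.3, with probability at least $1-\eta'$ for large $T$, every $D_j$ satisfies $|D_j|\ge\sqrt T$ and has the sign of $N(\tau_j)-c_j\nu\sqrt T$.

Let $\hat J$ be the first $j\le m$ with $N(\tau_j)>c_j\nu\sqrt T$, or $m+1$ if there is none. Lemma 4.4 gives, with probability at least $1-2\eta'$,
$$
\#\{t:\pi_t(3\mid7)\ne\pi^{(\hat J)}(t/T)\}\le3\eta'T. \tag{7}
$$

*Step 4: the Wald statistic.* For each fixed $j\le m+1$, put
$$
S_j=\sum_{t\le T}\frac{1\{U_t\le\pi^{(j)}(t/T)\}}{\pi^{(j)}(t/T)}\,\xi_t .
$$
The difference $\sum_tw_t\xi_t-S_j$ is a martingale sum. Its conditional variance is zero in rounds where the two propensities agree, and at most $\nu^2/\varepsilon$ otherwise. Stop it before the number of disagreements exceeds $3\eta'T$. The stopped sum has variance at most $3\eta'\nu^2T/\varepsilon$, and it equals the full sum when (7) holds and $\hat J=j$.

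The remainder $\xi_t'=Y_t(3)-\theta^*-\xi_t$ has mean zero and variance at most $C$, which is below $\eta'\nu^2$ for large $\sigma$. Therefore
$$
\mathbb E\Big(\sum_tw_t\xi_t'\Big)^2=\mathbb E\sum_tw_t^2\xi_t'^2\le\eta'\nu^2T/\varepsilon .
$$
Since $\hat\theta-\theta^*=O_p(T^{-1/2})$, the denominator of $Z_T$ differs from $(\sum_tw_t^2\xi_t^2)^{1/2}$ by at most $(\sum_tw_t^2\xi_t'^2)^{1/2}+O_p(1)$. Furthermore,
$$
\sum_tw_t^2\xi_t^2=\nu^2\sum_t\frac1{\pi_t(3\mid7)}+O_p(\sqrt T),
$$
and under (7) the sum on the right is within $3\eta'T/\varepsilon+O(1)$ of $TV_{\hat J}$.

Thus $Z_T-S_{\hat J}/(\nu\sqrt{TV_{\hat J}})$ is arbitrarily small in probability when $\eta'$ is small and $T$ is large. The limiting bounds depend only on $\eta',\varepsilon$ and $m$.

For each $j$, the multivariate central limit theorem for independent bounded summands gives
$$
\Big(\frac{S_j}{\nu\sqrt{TV_j}},\ \Big(\frac{N(\tau_i)}{\nu\sqrt T}\Big)_{i\le j}\Big)\Rightarrow\big(Z^{(j)},(W(\tau_i))_{i\le j}\big).
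$$
Summing over the events $\{\hat J=j\}$ shows that $S_{\hat J}/(\nu\sqrt{TV_{\hat J}})\Rightarrow Z^*$. The law of $Z^*$ has no atoms, since $Z^*$ equals one of finitely many normal variables. Hence (1) follows for small $\eta'$. ∎

### B.3 Proof of Corollary 3.2

Take $m=1$, and let $\bar W$ be $W(\tau_1)$ scaled to unit variance. The standard normal variables $Z^{(1)}$ and $Z^{(2)}$ have correlations
$$
\rho_j=\tau_1\big/\sqrt{V_j\operatorname{Var}W(\tau_1)}
$$
with $\bar W$. Since $V_1<V_2$, we have $0<\rho_2<\rho_1<1$.

Let $Q_j(x)=\mathbb P(|Z^{(j)}|\le z\mid\bar W=x)$. As $x\to\infty$,
$$
\log Q_j(x)\sim-\frac{\rho_j^2x^2}{2(1-\rho_j^2)}.
$$
So $Q_1(x)<Q_2(x)$ for all $x$ above some $x_0$. Choose $c_1$ so that stopping means $\bar W>x_0$. Then
$$
\mathbb P(|Z^*|\le z)=2\Phi(z)-1-\mathbb E\big[(Q_2-Q_1)(\bar W)\,1\{\bar W>x_0\}\big]<2\Phi(z)-1 .
$$
Apply Theorem 3.1 with $\eta$ equal to a quarter of this deficit. ∎

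### B.4 Proof of Theorem 3.3

(i) Place the looks in $[\sqrt\varepsilon,1/2]$ and set $c_j=(1-\eta/2)z_\varepsilon\sqrt{\varepsilon\tau_j}$. By the Darling–Erdős theorem, Brownian scaling and path continuity, a sufficiently fine finite grid satisfies
$$
\mathbb P\Big(\max_{j\le m}B(\tau_j)/\sqrt{\tau_j}>(1-\eta/4)z_\varepsilon\Big)\to1\qquad(\varepsilon\to0).
$$
For $\tau\ge\kappa$ we have $W(\tau)=\sqrt\varepsilon B(\tau)+(3^{-1/2}-\sqrt\varepsilon)B(\kappa)$. Therefore, uniformly over the looks and over $\kappa\le\varepsilon^2$,
$$
W(\tau_j)/\sqrt{\varepsilon\tau_j}=B(\tau_j)/\sqrt{\tau_j}+O_p(\varepsilon^{1/4}).
$$
Thus $J^*\le m$ with probability tending to one. On that event,
$$
Z^*=\frac{B(\tau_{J^*})/\sqrt\varepsilon+O_p(1)}{\{\tau_{J^*}/\varepsilon+O(1)\}^{1/2}}\ge(1-\eta/2)z_\varepsilon-o_p(1).
$$
For small $\varepsilon$, this gives $\mathbb P(|Z^*|\le(1-\eta)z_\varepsilon)\le\eta/2$. Apply Theorem 3.1(i) with tolerance $\eta/4$.

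(ii) Let $v_0=\operatorname{Var}Y(3)$. The bounded martingale differences $w_t(Y_t-\theta^*)$ have conditional variances in $[v_0,v_0/\varepsilon]$. Their total $\mathcal V_T$ therefore satisfies $\mathcal V_T/(v_0T)\in[1,1/\varepsilon]$. The squared denominator of $Z_T$ is $\mathcal V_T+o_p(T)$, by the martingale law of large numbers and consistency of $\hat\theta$.

Extend the differences beyond $T$ by independent signs, divide by $\sqrt{v_0T}$, and apply the invariance principle. This gives
$$
\limsup_T\mathbb P(|Z_T|>z)\le\mathbb P\Big(\sup_{1\le\tau\le1/\varepsilon}|B(\tau)|/\sqrt\tau\ge z\Big).
$$
The Darling–Erdős theorem completes the proof. ∎

## Appendix C. Proofs of Auxiliary Lemmas

### C.1 Proof of Lemma 4.1

For $i\le3$, call sector $i$ with $u<r$ the *nominal mode* of leg $i$. Leg 4 has two nominal modes: sector 4 on either side of the wall. Put $p=u-r$ and $p'=v+r$. The *terminal functions* of legs 1, 2, 3 and 4 are $u-v$, $u+v$, $u-v$ and $(p,p')$, respectively.

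The *defect* of a leg is its number of steps in non-nominal modes, plus the norm of its terminal function at its end.

*Step 1: the path follows the orbit.* Work on $\mathcal E$ and use (4).

The initial leg starts at $(u,v)\approx\Delta T(1,-4)$ with drift $\approx(-1,2)$. It reaches the wall when $v\approx-2\Delta T$. From then until the end of the leg, $p'<0$. Thus $p<0$ forces sector 4, where $p$ has drift $\approx4$. When $p>0$, its drift is at most $\approx-1$. Hence $p=O(\log^2T)$, while $p'$ has drift at least $\approx2$. The leg ends at time $\approx(\kappa+2\Delta)T$, at the point $(r,-r)+O(\log^2T)$.

In leg 1, $u+v$ has drift at least $\approx1$ in sectors 1 and 4, on both sides of the wall. It is therefore positive after $O(\log^2T)$ steps. Then $p$ has drift at most $\approx-1$, so the mode is nominal after another $O(\log^2T)$ steps.

At the starts of legs 2, 3 and 4, the path is at distance of order $r$ from the wall. The function just crossed has drift of the same sign on both sides:

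- $u-v$ has drifts $\approx-8,-9$ in sectors 1 and 2;
- $u+v$ has drifts $\approx-3,-3$ in sectors 2 and 3;
- $u-v$ has drifts $\approx1,2$ in sectors 3 and 4.

Each of these legs is thus in its nominal mode after $O(\log^2T)$ steps. Leg 4 meets the wall at $v\approx-11.5r/4<-r$ and slides as before. Over one cycle, $r$ changes by $o(r)$ and the noise is $o(r)$. Since every cycle ends at $(r,-r)+O(\log^2T)$, induction proves the first claim. Each cycle lasts $\approx65r/8$ rounds, so there are at most $C/h$ cycles.

*Step 2: each defect has mean at most $C_\sigma$.* Stop the process at $T$ or at the first violation of $\mathcal E$. Let $K\le C_\sigma$ bound the increments of all terminal functions.

Consider a leg 4 from its first visit to $\{|p|\le K\}$ through its end. Call a time in this range *late* if $|p|+K\ge|p'|$. The end time is late. Any non-nominal time in this range is also late, because it requires $u+v=p+p'\ge0$.

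For a late time $t$, let $t-l$ be the last time up to $t$ with $|p|\le K$. Then
$$
|p_t|\le K(l+1),\qquad |p'_{t-l}|\le2K(l+1).
$$
During the intervening excursion, $p$ keeps its sign and drifts toward zero at rate at least $1/2$. By Azuma's inequality, an excursion lasts $l$ steps with conditional probability at most $C_\sigma e^{-l/C_\sigma}$. Since $p'$ has drift at least one, optional stopping bounds the expected number of times in the leg with $|p'|\le2K(l+1)$ by $C_\sigma(l+1)$. Therefore
$$
\mathbb E\sum_{t\text{ late}}(1+|p_t|)\le C_\sigma\sum_{l\ge0}(l+1)^2e^{-l/C_\sigma}\le C_\sigma. \tag{8}
$$

Now let a leg start at time $t$, and let $M$ be the martingale part of $(u,v)$. Let $l^*$ be the largest $l$ with $|M_{t+l}-M_t|>l/100$, or zero if there is none. Azuma's inequality gives $\mathbb El^*\le C_\sigma$.

By the drift signs in Step 1, at most $l^*+1$ initial steps of legs 2, 3 and 4 are non-nominal. For leg 1 the bound is $C(l^*+|p_t|+1)$, and $\mathbb E|p_t|\le C_\sigma$ by (8). All terminal functions other than $p$ end within $K$ of zero. This proves the claim.

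*Step 3: a smooth return map.* Let $\mathbf z=(t,\Lambda_1,\Lambda_2,b_1,b_2)/T$. In the free process, the drift of $T\mathbf z$ is a constant vector $\mu$ determined by the mode. Its conditional variance is at most $C$, independently of $\sigma$, because arm 3 in context 7 does not contribute to $b_1$ or $b_2$.

Over one leg,
$$
\mathbf z_{\rm end}=\mathbf z_{\rm start}+\zeta+\sum_{\mu\text{ nominal}}n_\mu\,\mu+O(\text{defect}/T),
$$
where $\zeta$ is the martingale increment of $\mathbf z$ and $Tn_\mu$ counts the steps in the corresponding mode.

The terminal functions divided by $T$ are smooth in $(\mathbf z,h)$. Define $\Psi_i(\mathbf z,h)=\mathbf z+\sum n_\mu\mu$, with the $n_\mu$ now chosen to make the terminal function of leg $i$ vanish.

For legs 1, 2 and 3, we need this map only where $(b_1,b_2)/T$ and $h$ are small. There the derivatives of the terminal functions in $n_\mu$ are $\approx-8,-3,1$. For leg 4, the equations are
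$$
b_1=\alpha\sqrt{\Lambda_1},\qquad b_2=-r\Lambda_2/(\gamma\Lambda_1).
$$
After division by $T$, they are a smooth $O(h)$ perturbation of a linear system with invertible matrix $\approx\begin{pmatrix}4&-1\\2/\gamma&2/\gamma\end{pmatrix}$. This also covers the long initial leg. By the implicit function theorem, each $\Psi_i$ is smooth, with derivatives of any fixed order bounded by $C$, and
$$
\big|\mathbf z_{\rm end}-\Psi_i(\mathbf z_{\rm start}+\zeta,h)\big|\le C\cdot\text{defect}/T. \tag{9}
$$

The set $\{p=p'=0\}$ is smoothly parametrized by $\psi=(t,\Lambda_1,\Lambda_2)/T$ and $h$. On it, $\Psi_4\circ\Psi_3\circ\Psi_2\circ\Psi_1$ induces a smooth map $F(\psi,h)$. We consider $F$ on a thin convex neighborhood of the segment $\{(\tau,G(\tau),G(\tau)):\kappa\le\tau\le2\}$.

At $h=0$, all four durations vanish. Hence
$$
F(\psi,h)=\psi+hF_0(\psi)+h^2F_1(\psi)+O(h^3),
$$
and $F(\psi,h)-\psi$ is $Ch$-Lipschitz in $\psi$. By (2), $F_0\approx\frac{13}{8}\sqrt G\,(1,G',G')$.

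Compose (9) over one cycle and expand in the four martingale increments. On $\mathcal E$, this gives
$$
\psi_{k+1}=F(\psi_k,h)+\zeta_k+\mathrm{err}_k .
$$
The coefficients of the linear term $\zeta_k$ depend only on $(\psi_k,h)$ and the leg. Thus $\sum_k\zeta_k$ is a bounded predictable transform of the martingale part of $\mathbf z$. Doob's inequality gives
$$
\mathbb E\max_k\Big|\sum_{i\le k}\zeta_i\Big|^2\le C/T .
$$
The error $\mathrm{err}_k$ is at most $C$ times the squared martingale increments, plus $C/T$ times the defects of this cycle and the preceding leg. By Step 2,
$$
\mathbb E\Big[1_{\mathcal E}\sum_k|\mathrm{err}_k|\Big]\le\frac CT+\frac{C_\sigma}{hT}=\frac CT+\frac{C_\sigma}{\alpha\sqrt T}\le\frac C{\sqrt T},
$$
provided $\alpha_0\ge C_\sigma$.

*Step 4: accumulation over cycles.* At the end of the pilot, $\mathbf z$ is within $O_*(T^{-1/2})$ of a deterministic point. Apply (9) to the initial leg and expand in $h$. Since $h^2=o(T^{-1/2})$, there are deterministic vectors $\bar\psi(0),\tilde\psi(0)$ with
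$$
\psi_0=\bar\psi(0)+h\tilde\psi(0)+O_*(T^{-1/2}).
$$
From these initial values, solve
$$
\bar\psi'=F_0(\bar\psi),\qquad \tilde\psi'=\nabla F_0(\bar\psi)\tilde\psi+F_1(\bar\psi)-\tfrac12\bar\psi'' .
$$
The form of $F_0$ keeps $\bar\psi$ in the neighborhood above until its first coordinate reaches $2$, and it gives $1/C\le\vartheta'\le C$.

By Taylor's theorem, $\hat\psi_k=\bar\psi(kh)+h\tilde\psi(kh)$ satisfies $\hat\psi_{k+1}=F(\hat\psi_k,h)+O(h^3)$. The discrete Gronwall inequality over $C/h$ steps yields
$$
\max_k|\psi_k-\hat\psi_k|\le C\Big(|\psi_0-\hat\psi_0|+\max_k\Big|\sum_{i\le k}\zeta_i\Big|+\sum_k|\mathrm{err}_k|+h^2\Big)=O_*(T^{-1/2}).
$$
This holds first for those $k$ with $t_k\le T$ and $\vartheta(kh)\le3/2$. The bound itself shows that, with probability tending to one, the second restriction is never binding.

All the maps are determined smoothly by the pilot and mode drifts of $\mathbf z$. These depend only on the context probabilities and means, and not on $s$. ∎

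### C.2 Proof of Lemma 4.2

Restrict $b$ and $\Lambda$ to coordinates 3 and 4, and let $M^b,M^\Lambda$ be their martingale parts. The features $\pm\gamma\ell_j$ contribute equally to the Gram matrix. Thus, for $t\ge n_0$,
$$
\Lambda_t=T\bar\Lambda(t/T)+M_t^\Lambda+O(1)
$$
with a deterministic affine function $\bar\Lambda$. The drift of $b$ has the form $\mu+\sum_id_i1\{g_i>0\}$, apart from index ties. The vectors $d_i$ are continuous in $P$ and vanish at $P_0$.

By (4)–(6), on $\mathcal E$ we have $\hat\tau_j:=T_j/T\approx s_j$, and $g_j$ has the sign of $t-T_j$ except in $O(\log^2T)$ rounds. Also $|g_j(T_j)|\le C_\sigma$. With $\mu_0$ denoting the pilot drift,
$$
\ell_j^\top\Big(\bar\Lambda(\hat\tau_j)+\frac{M^\Lambda_{T_j}}T\Big)^{-1}
\Big(\kappa\mu_0+(\hat\tau_j-\kappa)\mu+\sum_{i<j}(\hat\tau_j-\hat\tau_i)d_i+\frac{M^b_{T_j}}T\Big)=O\Big(\frac{\log^2T}T\Big).
$$
This is a smooth triangular system in $\hat\tau$. Without the martingales, its $j$th left side is $C^1$-close to
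$$
\frac{20(\hat\tau_j-s_j)}{G(\hat\tau_j)\sqrt{1+s_j^2}},
$$
which has positive derivative. The noiseless system therefore has a unique nondegenerate root $\bar\tau\approx s$, with the stated continuity.

The implicit function theorem gives $\hat\tau-\bar\tau=O_p(T^{-1/2})$. On $\mathcal E$, we may then replace $T_i$ by $\lfloor T\bar\tau_i\rfloor$ in the martingales at a cost of $o_p(\sqrt T)$. Hence $T_j-T\bar\tau_j$ is, up to $o_p(\sqrt T)$, a linear form in the martingales at these deterministic times. Its coefficients are continuous in the context probabilities and means.

At $P_0$, only the time $\lfloor T\bar\tau_j\rfloor$ appears in this form, and the coefficients do not depend on $\sigma$. Let $q_j$ be the coefficient of the $e_3$ coordinate of $M^b$. It is positive, because $\ell_j^\top\bar\Lambda^{-1}e_3<0$.

Now $M^b$ equals $-e_3N$ plus a martingale with variance at most $CT$, and $M^\Lambda$ also has variance at most $CT$. The linear form is therefore $-q_jN(\bar\tau_j)$ plus a mean-zero term with variance at most $CT$. The coefficients and the rewards' second moments are continuous in $P$, so this variance bound persists, with $C$ doubled, on a small enough $\mathcal U$. ∎

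### C.3 Proof of Lemma 4.3

Consider a cycle whose deterministic index satisfies $k=\omega_j/h+O(1)$. By Lemma 4.1 and Taylor's theorem,
$$
t_k-T\bar\tau_j=\alpha\sqrt T\{\vartheta'(\omega_j)(k-\omega_j/h)+\tilde\vartheta(\omega_j)\}+O_*(\sqrt T), \tag{10}
$$
where $\tilde\vartheta$ is the first coordinate of $\tilde\psi$. The Taylor remainder is $O(\alpha^2)=o(\sqrt T)$.

During this cycle, $\Lambda/T$ is within $O_p(h)$ of a matrix depending only on $P$ and $j$, and $(b_1,b_2)/T=O_p(h)$. Thus the drifts of $(u,v)$ in each mode are constants up to $O_p(h)$. The same is true of $r/(\alpha\sqrt T)$ and $(\tilde u_j-u)/(\alpha\sqrt T)$.

Over the cycle, these errors total $O_p(\alpha^2)$. The martingale noise and the non-nominal steps contribute $O_p((\alpha\sqrt T)^{1/2}\log T)$. Both are $o_p(\sqrt T)$. Up to this error, the cycle is a fixed polygon, started at $t_k$ and scaled in space and time by $\alpha\sqrt T$.

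In leg 2, $u$ falls from $\approx3r/4$ to $\approx-9r/4$ at a rate $q_j'\approx6$. By (6), $\tilde u_j$ crosses zero in the interior of this leg. Hence there is a constant $\varrho_j$, depending on $P$, such that the claimed expansion of $\tilde u_j$ holds with $t_j^\circ=t_k+\varrho_j\alpha\sqrt T$.

Set
$$
\chi_j=\frac{\tilde\vartheta(\omega_j)+\varrho_j}{\vartheta'(\omega_j)},\qquad \chi_j'=\frac{q_jc_j\nu}{\vartheta'(\omega_j)},
$$
and let $k$ be the integer supplied by (3). Then (10) gives
$$
t_j^\circ-T\bar\tau_j=-q_jc_j\nu\sqrt T+O_*(\sqrt T).
$$
Subtracting the expansion in Lemma 4.2 completes the proof. ∎

### C.4 Proof of Lemma 4.4

Work on $\mathcal E$.

*Step 1: agreement with the free process.* By Step 1 of Appendix C.1, the free process satisfies $u\ge-7r$ and $v\le3r$. Since $\gamma\alpha\Lambda_1/\sqrt{\Lambda_2}\approx9r$, both $I(e_1)$ and $I(-e_2)$ are positive. By (5) and $b_1\le T$, we also have
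$$
I(e_3)>0,\qquad I(e_4)>0,\qquad I(-e_3)<\min\{0,I(-e_1)\}.
$$
The free leaders in contexts $1,\dots,7$ are therefore the true maximizers. The two processes agree until the first time $t^*\ge n_0$ at which some $f_j\ge0$.

In the free process, $\tilde u_j$ has drift at most 12 in absolute value, whereas $g_j$ has drift at least 24. By (4),
$$
f_j(t)\le D_j-11|t-T_j|+O(\log^2T).
$$
If $D_j\le-\sqrt T$, then $f_j$ stays negative. This proves the first assertion.

Otherwise, note that $D_j=O(\alpha\sqrt T)$ and that the $T_j$ are separated by order $T$. Hence $f_J$ is the first to reach zero, and
$$
T_J-O(\alpha\sqrt T)\le t^*\le T_J.
$$
This gives the stated propensity before $T_J-o(T)$.

In the free process, $f_J$ rises from $O(1)$ at $t^*$ to at least $\sqrt T-O(1)$ at $T_J$. Bounded increments imply $T_J-t^*\ge\sqrt T/C_\sigma$, and so $g_J(t^*)\le-\sqrt T/C_\sigma$. Moreover, $f_J(t^*)\ge0$ implies $\Lambda_1I(e_1)\ge\sqrt T/C$ at time $t^*$.

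*Step 2: escape from the cycle.* Now consider the actual process. At $P_0$, every arm in contexts $5,\dots,m+7$ whose feature lies in $\operatorname{span}(e_3,e_4)$ has mean zero. Thus, as long as arm 3 leads in contexts 1, 3 and 4, the estimates (5) for coordinates 1, 3 and 4 remain valid whatever the other leaders are. So does the bound (6) on the drift of $g_J$. In particular, arm 3 continues to lead in contexts 3 and 4.

Arm 3 leads in context 1 whenever $I(e_1)>0$. In that case the drifts of $b_1$ and $\tilde u_J$ are at least $-12$, and they are at least $L-12$ when $f_J>0$.

For the $\lfloor T^{1/4}\rfloor$ rounds after $t^*$, bounded increments keep $g_J<0$ and $I(e_1)>0$. During these rounds $f_J=\tilde u_J+g_J$ has drift at least 12, so it ends above $T^{1/4}$.

Thereafter, while $f_J>0$, we have $I(e_1)>0$, and both $\tilde u_J+g_J$ and $\tilde u_J-g_J$ have drift at least $L-49\ge1$. By (4), neither returns to zero. Hence $f_J$ stays positive, and
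$$
b_1(t)\ge(L-12)(t-t^*)-o(T).
$$
For $t\ge T_J+22T/(L-12)-1$, this gives $b_1\ge21T$. By (5), $\hat\beta_1$ then exceeds $\hat\beta_3>0$ by a fixed positive amount, while all bonuses are $O(h)$. The feature $-e_3$ therefore has a larger index than both $-e_1$ and $-2e_1$, so arm 3 leads in context 7. ∎
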